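\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\cb{A}} \newcommand{\bB}{\cb{B}} \newcommand{\bC}{\cb{C}}
\newcommand{\bG}{\cb{G}} \newcommand{\bH}{\cb{H}} \newcommand{\bI}{\cb{I}}
\newcommand{\bP}{\cb{P}} \newcommand{\bR}{\cb{R}} \newcommand{\bU}{\cb{U}}
\newcommand{\bZ}{\cb{Z}} \newcommand{\bSig}{\cb{\Sigma}}
\newcommand{\bb}{\cb{b}} \newcommand{\be}{\cb{e}} \newcommand{\bg}{\cb{g}}
\newcommand{\bm}{\cb{m}} \newcommand{\bq}{\cb{q}} \newcommand{\br}{\cb{r}}
\newcommand{\bs}{\cb{s}} \newcommand{\bu}{\cb{u}} \newcommand{\bv}{\cb{v}}
\newcommand{\bw}{\cb{w}} \newcommand{\bx}{\cb{x}} \newcommand{\by}{\cb{y}}
\newcommand{\cA}{\cb{\mathcal{A}}} \newcommand{\cC}{\cb{\mathcal{C}}}
\newcommand{\tr}{\mathrm{trace}} \newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}} \newcommand{\MSD}{\mathrm{MSD}}
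\newcommand{\lms}{\mathrm{lms}} \newcommand{\multi}{\mathrm{multi}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Performance Analysis of Diffusion LMS\\ over Multitask Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion LMS lets the nodes of a network reduce their estimation noise by averaging with their neighbors. When the nodes have different optimum vectors, averaging also creates a bias. Chen, Richard and Sayed quantified both effects and determined when diffusion outperforms non-cooperative LMS. In this paper, we give a short self-contained proof of their comparison theorem and of the stability results on which it rests. Their small step-size model describes a constant-coefficient filter driven by white noise, and we analyze it with Pythagoras' theorem, a telescoping sum and Jensen's inequality. The multitask degradation term is shown to equal the squared bias, so the symmetry assumption previously used to establish its sign is unnecessary. We also prove a version of the comparison for the actual algorithm, with no approximation.
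\end{abstract}

\section{Introduction}

Adaptive networks estimate parameters from streaming data by means of local updates and exchanges between neighbors. Diffusion LMS~\cite{Lopes,Cattivelli} is a basic algorithm of this kind. Its performance is well understood in the \emph{single-task} case, where all nodes seek the same vector~\cite{Sayed,Tu}.

The \emph{multitask} case, where each node has its own optimum, was analyzed by Chen, Richard and Sayed~\cite{CRS}, following the preliminary work~\cite{CR}. They established mean stability and, in a small step-size model, mean-square stability. Their main result~\cite[Theorem~3]{CRS} writes the advantage of diffusion over non-cooperative LMS as a cooperation gain minus a multitask degradation. Under a uniform data profile, the gain is nonnegative for doubly stochastic weights. If the combination matrix is also symmetric, the degradation is an explicit positive quadratic form.

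The proof in~\cite{CRS} propagates the uncentered second moment, in which the mean and the fluctuations are coupled. It vectorizes this recursion in dimension $(NL)^2$, for $N$ nodes and $L$ parameters, carries a cross term to the limit, and converts the result back into matrix series. It then invokes a lemma on products of positive semidefinite matrices for the sign of the degradation, and~\cite[Sec.~7]{Sayed} for the sign of the gain.

We shall subtract the mean first. The cross term then never appears, and no vectorization or outside lemma is needed. Section~\ref{sec:main} proves all three theorems of~\cite{CRS} in this way, the last under weaker hypotheses. Section~\ref{sec:exact} is a complement, not used in that proof, which removes the small step-size approximations.

The tools are standard. The bias--variance reading of the problem is already present in~\cite{CR}. A constant-coefficient error model and a related decomposition are used in~\cite{Nassif} for a regularized multitask algorithm. The norm in our proof of Theorem~\ref{th:mean} is the block maximum norm of~\cite[App.~D]{Sayed}, and our treatment of the gain is a pathwise form of the trace comparison in~\cite[Sec.~7]{Sayed}. Section~\ref{sec:exact} borrows the splitting of LMS into a noiseless run and a noise-driven run~\cite{DB}, the use of convexity for mean-square stability~\cite{CS}, and the time reversal of iterated random maps~\cite{DF}. Convergence of decentralized stochastic gradient descent to a stationary law, with symmetric weights, is studied in~\cite{VMD}. Our contribution is the shortened argument, the identification of the degradation series of~\cite{CRS} with the squared bias, and the exact comparison in Theorem~\ref{th:exact}. We are not aware of an earlier statement of the last two.

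{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\bx\|^2_{\bSig}=\bx^\top\bSig\bx$. The symbols $\prec$ and $\succeq$ refer to the semidefinite order. A vector $\bq=\col\{\bq_k\}$ of length $NL$ is made of $N$ blocks of length $L$. A matrix is \emph{stable} if its spectral radius $\rho(\cdot)$ is less than one. Equation numbers quoted from~\cite{CRS} are those of the arXiv version.

\section{Multitask problems and diffusion LMS}

\subsection{Modeling assumptions}

At time $n$, node $k\in\{1,\dots,N\}$ observes a regressor $\bx_k(n)\in\mathbb{R}^L$ and the scalar
\begin{equation}
  d_k(n)=\bx_k^\top(n)\,\bw_k^\star(n)+z_k(n),\qquad
  \bw_k^\star(n)=\bw_k^\star+\cb{\epsilon}_k(n),
\end{equation}
where the vectors $\bw_k^\star$ are fixed and arbitrary. We use the usual independence hypothesis, as in~\cite{CRS}.

\begin{assumption}\label{as:1}
(Independent data) The variables $\bx_k(n)$, $z_k(n)$ and $\cb{\epsilon}_k(n)$, over all $k$ and $n$, are independent and zero-mean. Their covariances are $\bR_{x,k}\succ0$, $\sigma_{z,k}^2$ and $\sigma_{\epsilon,k}^2\bI_L$, respectively.
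\end{assumption}

\subsection{Diffusion LMS}

Let $\bA_1=[a_{1,\ell k}]$, $\bA_2=[a_{2,\ell k}]$ and $\bC=[c_{\ell k}]$ be nonnegative $N\times N$ matrices supported on the links of the network. The columns of $\bA_1$ and $\bA_2$, and the rows of $\bC$, sum to one. From any deterministic initial condition, and with step-sizes $\mu_k>0$, the algorithm computes
\begin{equation}
\begin{split}
  \cb{\phi}_k(n)&=\textstyle\sum_\ell a_{1,\ell k}\,\bw_\ell(n),\\
  \cb{\psi}_k(n+1)&=\cb{\phi}_k(n)+\mu_k\textstyle\sum_\ell c_{\ell k}\,\bx_\ell(n)\big[d_\ell(n)-\bx_\ell^\top(n)\cb{\phi}_k(n)\big],\\
  \bw_k(n+1)&=\textstyle\sum_\ell a_{2,\ell k}\,\cb{\psi}_\ell(n+1).
\end{split}
\end{equation}
The adapt-then-combine (ATC) strategy has $(\bA_1,\bA_2)=(\bI,\bA)$, and the combine-then-adapt (CTA) strategy has $(\bA_1,\bA_2)=(\bA,\bI)$. Non-cooperative LMS has $\bA_1=\bA_2=\bC=\bI$ and is marked by the subscript ``lms''. Set
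\begin{equation}
  \bH_k(n)=\sum_\ell c_{\ell k}\,\bx_\ell(n)\bx_\ell^\top(n),\qquad \bR_k=\E\{\bH_k(n)\}.
\end{equation}
We take the columns of $\bC$ to be nonzero, so that $\bR_k\succ0$. This is implicit in~\cite{CRS}, whose step-size bound divides by $\lambda_{\max}\{\bR_k\}$.

Let $\cA_i=\bA_i\otimes\bI_L$, $\cC=\bC\otimes\bI_L$, $\bU=\diag\{\mu_k\bI_L\}$ and $\bw^\star=\col\{\bw_k^\star\}$. Stacking the three steps shows that the error $\bv(n)=\col\{\bw_k(n)\}-\bw^\star$, denoted by $\bv^\star(n)$ in~\cite{CRS}, satisfies
\begin{equation}\label{eq:exact}
  \bv(n+1)=\bB(n)\,\bv(n)+\bg(n)-\br(n),
\end{equation}
where
\begin{align}
  \bB(n)&=\cA_2^\top\,\diag\{\bI_L-\mu_k\bH_k(n)\}\,\cA_1^\top,\\
  \bg(n)&=\cA_2^\top\bU\cC^\top\col\{\bx_\ell(n)z_\ell(n)\},\\
  \br(n)&=(\bI-\bB(n))\,\bw^\star-\cA_2^\top\bU\cC^\top\col\{\bx_\ell(n)\bx_\ell^\top(n)\bw_\ell^\star(n)\}.\label{eq:r}
\end{align}
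We write $\bB=\E\{\bB(n)\}$, $\br=\E\{\br(n)\}$ and $\bG=\E\{\bg(n)\bg^\top(n)\}$. Neither $\bB$ nor $\bG$ depends on $\bw^\star$, and~\eqref{eq:r} gives $\br_{\lms}=\cb{0}$. Since $\cb{\epsilon}_k(n)$ is independent of $\bw_k(n)$, the network mean-square deviation at time $n$ is
\begin{equation}
  \zeta(n)=\frac1N\sum_k\E\{\|\bw_k(n)-\bw_k^\star(n)\|^2\}=\frac1N\,\E\{\|\bv(n)\|^2\}+\kappa,
  \qquad \kappa=\frac LN\sum_k\sigma_{\epsilon,k}^2 .
\end{equation}
Its limit is denoted by $\MSD$. The algorithm is mean-square stable if this limit exists and is finite.

\section{Performance analysis of diffusion LMS}\label{sec:main}

\subsection{Mean weight behavior analysis}

Because $\bB(n)$ is independent of $\bv(n)$, the mean $\bm(n)=\E\{\bv(n)\}$ obeys
\begin{equation}\label{eq:mean}
  \bm(n+1)=\bB\,\bm(n)-\br .
\end{equation}

\begin{theorem}\label{th:mean}
\textbf{(Stability in the mean)} The matrix $\bB$ is stable if
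\begin{equation}\label{eq:step}
  0<\mu_k<2/\lambda_{\max}\{\bR_k\},\qquad k=1,\dots,N.
\end{equation}
Whenever $\bB$ is stable, $\bm(n)$ converges to the bias $\bb=-(\bI-\bB)^{-1}\br$.
\end{theorem}
\begin{IEEEproof}
Use the norm $\max_k\|\bq_k\|$. The factors $\cA_1^\top$ and $\cA_2^\top$ of $\bB$ form convex combinations of blocks, so they do not increase it. The middle factor multiplies it by at most $\max_k\|\bI_L-\mu_k\bR_k\|<1$. Hence $\bB$ is stable. Subtracting $\bb=\bB\bb-\br$ from~\eqref{eq:mean} gives $\bm(n)-\bb=\bB^n(\bv(0)-\bb)\to\cb{0}$.
\end{IEEEproof}

\subsection{Mean-square error behavior analysis}

The mean-square theorems of~\cite{CRS} are stated under the small step-size approximations (55) and (59) of that paper. These amount to adopting, for every $\bSig\succeq0$, the recursion~\cite[Eq.~(60)]{CRS}
\begin{equation}\label{eq:model}
  \E\{\|\bv(n+1)\|^2_{\bSig}\}=\E\{\|\bv(n)\|^2_{\bB^\top\bSig\bB}\}-2\,\br^\top\bSig\bB\,\bm(n)+\|\br\|^2_{\bSig}+\tr\{\bSig\bG\}.
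\end{equation}
For the rest of this section, $\zeta(n)$ and $\MSD$ refer to this model. The right-hand side of~\eqref{eq:model} is $\E\{\|\bB\bv(n)-\br\|_{\bSig}^2\}+\tr\{\bSig\bG\}$. Thus~\eqref{eq:mean} and~\eqref{eq:model} are exactly the moment recursions of
\begin{equation}\label{eq:filter}
  \bv(n+1)=\bB\,\bv(n)+\bg(n)-\br .
\end{equation}
Since they determine the moments from $\bv(0)$, we may compute with~\eqref{eq:filter}.

\begin{theorem}\label{th:ms}
\textbf{(Mean-square stability and MSD)} In model~\eqref{eq:model},
\begin{equation}\label{eq:transient}
  \zeta(n)=\frac1N\|\bm(n)\|^2+\frac1N\sum_{j=0}^{n-1}\tr\{\bB^j\bG\bB^{j\top}\}+\kappa .
\end{equation}
If $\bB$ is stable, and in particular under~\eqref{eq:step}, the algorithm is mean-square stable and
\begin{equation}\label{eq:msd}
  \MSD=\frac1N\|\bb\|^2+\frac1N\sum_{j=0}^{\infty}\tr\{\bB^j\bG\bB^{j\top}\}+\kappa .
\end{equation}
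\end{theorem}
\begin{IEEEproof}
Subtracting~\eqref{eq:mean} from~\eqref{eq:filter} and iterating gives $\bv(n)=\bm(n)+\sum_{j<n}\bB^j\bg(n-1-j)$. The vectors $\bg(i)$ are zero-mean and uncorrelated, so Pythagoras' theorem yields~\eqref{eq:transient}. If $\bB$ is stable, the traces decay geometrically and $\bm(n)\to\bb$.
\end{IEEEproof}

The hypothesis in~\cite[Theorem~2]{CRS} is the stability of $\bB^\top\otimes\bB^\top$. This is the same condition, as that matrix has spectral radius $\rho(\bB)^2$. Expressions~\eqref{eq:transient} and~\eqref{eq:msd} give in closed form the learning curve and the limit computed in Corollaries 1 and 2 of~\cite{CRS}.

\subsection{Performance comparison with non-cooperative LMS}

With $\bZ=2(\bI-\bB)^{-1}-\bI$, the gain and the degradation are defined in~\cite[Sec.~III-C]{CRS} by
\begin{align}
  \Delta\MSD&=\frac1N\sum_{j=0}^\infty\tr\big\{\bB_{\lms}^j\bG_{\lms}\bB_{\lms}^{j\top}-\bB^j\bG\bB^{j\top}\big\},\label{eq:gain}\\
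  \Delta\MSD_{\multi}(\br)&=\frac1N\sum_{j=0}^\infty\tr\big\{\bB^j\bZ\,\br\br^\top\bB^{j\top}\big\}.\label{eq:loss}
\end{align}
The gain does not depend on $\br$. The data profile is called \emph{uniform} if $\mu_k=\mu$ and $\bR_{x,k}=\bR_x$ for all $k$; the noise variances may differ.

We shall use one inequality. If $\bP=[p_{k\ell}]$ is doubly stochastic and $\bSig\succeq0$, convexity gives
\begin{equation}\label{eq:jensen}
  \sum_k\Big\|\sum_\ell p_{k\ell}\,\bq_\ell\Big\|_{\bSig}^2
  \le\sum_{k,\ell}p_{k\ell}\,\|\bq_\ell\|_{\bSig}^2=\sum_\ell\|\bq_\ell\|_{\bSig}^2 .
\end{equation}

\begin{theorem}\label{th:main}
\textbf{(Non-cooperative vs.\ cooperative strategies)} Consider model~\eqref{eq:model}, with $\bB$ and $\bB_{\lms}$ stable.
\begin{enumerate}
\item[(a)] $\Delta\MSD_{\multi}(\br)=\frac1N\|\bb\|^2$, which is positive unless $\br=\cb{0}$.
\item[(b)] $\MSD_{\lms}-\MSD=\Delta\MSD-\Delta\MSD_{\multi}(\br)$. Hence diffusion performs at least as well as non-cooperative LMS if, and only if, the right-hand side is nonnegative.
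\item[(c)] If the profile is uniform and $\bA_1$, $\bA_2$, $\bC$ are doubly stochastic, then every term of~\eqref{eq:gain} is nonnegative, so $\Delta\MSD\ge0$.
\item[(d)] If, in addition, the strategy is ATC or CTA with $\bA$ symmetric, then
$\Delta\MSD_{\multi}(\br)=\frac1N\|\br\|^2_{(\bI-\bB^2)^{-1}\bZ}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) We have $\br=-(\bI-\bB)\bb$ and $\bZ\br=-(\bI+\bB)\bb$. The $j$-th trace in~\eqref{eq:loss} is therefore
\begin{equation}
  (\bB^j\bb-\bB^{j+1}\bb)^\top(\bB^j\bb+\bB^{j+1}\bb)=\|\bB^j\bb\|^2-\|\bB^{j+1}\bb\|^2,
\end{equation}
and the series telescopes to $\|\bb\|^2$.

(b) Subtract the two instances of~\eqref{eq:msd}, using (a) and $\bb_{\lms}=\cb{0}$.

(c) Here $\bR_k=\bR_x$, so $\bB=\cA_2^\top\bB_{\lms}\cA_1^\top$ and $\bg(n)=\cA_2^\top\cC^\top\bg_{\lms}(n)$. The matrix $\bB_{\lms}=\bI_N\otimes(\bI_L-\mu\bR_x)$ commutes with $\cA_1^\top$, $\cA_2^\top$ and $\cC^\top$. Hence
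\begin{equation}
  \bB^j\bg(n)=(\bP_j\otimes\bI_L)\,\bB_{\lms}^j\,\bg_{\lms}(n),\qquad
  \bP_j=(\bA_2^\top\bA_1^\top)^j\bA_2^\top\bC^\top .
\end{equation}
As $\bP_j$ is doubly stochastic, \eqref{eq:jensen} gives $\|\bB^j\bg(n)\|^2\le\|\bB_{\lms}^j\bg_{\lms}(n)\|^2$. Now take expectations.

(d) Since $\bZ=(\bI+\bB)(\bI-\bB)^{-1}$, we have $(\bI-\bB^2)^{-1}\bZ=(\bI-\bB)^{-2}$. Here $\bB=\bA\otimes(\bI_L-\mu\bR_x)$ is symmetric, so $\br^\top(\bI-\bB)^{-2}\br=\|\bb\|^2$.
\end{IEEEproof}

This contains~\cite[Theorem~3]{CRS}, which assumes~\eqref{eq:step} and a uniform profile. Indeed, some column of $\bC$ sums to at least one, so these assumptions give $\mu<2/\lambda_{\max}\{\bR_x\}$, and both $\bB$ and $\bB_{\lms}$ are stable. Parts (a) and (b) require neither uniformity, double stochasticity nor symmetry. They say that cooperation pays exactly when the variance it removes exceeds the squared bias it creates.

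\section{Performance analysis without small step-size approximations}\label{sec:exact}

Model~\eqref{eq:model} ignores the fluctuations of $\bB(n)$ and $\br(n)$. Among them is the term $\bx_\ell\bx_\ell^\top\cb{\epsilon}_\ell$, which enters with the same power of the step-size as the measurement noise. We now return to the actual recursion~\eqref{eq:exact}, to which $\zeta(n)$ and $\MSD$ refer from here on.

Let $\bs_\ell(n)=\bx_\ell(n)[z_\ell(n)+\bx_\ell^\top(n)\cb{\epsilon}_\ell(n)]$, and let $\br_0(n)$ be~\eqref{eq:r} with $\bw_\ell^\star$ in place of $\bw_\ell^\star(n)$. By linearity $\bv(n)=\by(n)+\bu(n)$, where
\begin{align}
  \by(n+1)&=\bB(n)\,\by(n)-\br_0(n), & \by(0)&=\bv(0),\label{eq:y}\\
  \bu(n+1)&=\bB(n)\,\bu(n)+\cA_2^\top\bU\cC^\top\col\{\bs_\ell(n)\}, & \bu(0)&=\cb{0}.\label{eq:u}
\end{align}
Note that $\bu(n)$ does not depend on $\bw^\star$.

\begin{theorem}\label{th:exact}
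\textbf{(Exact comparison)} In addition to Assumption~\ref{as:1}, let the data be identically distributed over time, and let the regressors have finite fourth moments.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:step2}
  \mu_k\,\E\{\bH_k^2(n)\}\prec2\bR_k,\qquad k=1,\dots,N,
\end{equation}
as holds for all sufficiently small step-sizes. Then $D=\lim_n\E\{\|\by(n)\|^2\}$ and $V=\lim_n\E\{\|\bu(n)\|^2\}$ exist and are finite, and $\MSD=(D+V)/N+\kappa$. Moreover $D\ge\|\bb\|^2$, and $D=0$ for non-cooperative LMS.
\item[(b)] Suppose that $\mu_k=\mu$, that the regressors have the same distribution at all nodes, and that $\bA_1$, $\bA_2$, $\bC$ are doubly stochastic. Then $\E\{\|\bu(n)\|^2\}\le\E\{\|\bu_{\lms}(n)\|^2\}$ for every $n$ and every $\mu>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Given all the regressors, $\by(n)$ is fixed and $\bu(n)$ has zero mean. Hence $\E\{\|\bv(n)\|^2\}=\E\{\|\by(n)\|^2\}+\E\{\|\bu(n)\|^2\}$ and $\E\{\by(n)\}=\bm(n)$.

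For a random block vector, put $|\bq|=\max_k(\E\{\|\bq_k\|^2\})^{1/2}$. By~\eqref{eq:step2},
\[
  \gamma^2=\max_k\lambda_{\max}\big\{\E\{(\bI_L-\mu_k\bH_k(n))^2\}\big\}<1 .
\]
Convex combinations of blocks do not increase $|\cdot|$, so $|\bB(n)\bq|\le\gamma|\bq|$ whenever $\bq$ is independent of the regressors at time $n$. Both~\eqref{eq:y} and~\eqref{eq:u} have the form $\bq(n+1)=\bB(n)\bq(n)+\be(n)$, with i.i.d.\ pairs $(\bB(n),\be(n))$ and $|\be(0)|<\infty$. Reversing the order of the first $n$ pairs shows that $\bq(n)$ has the same law as
\begin{equation}
  \bB(0)\cdots\bB(n-1)\,\bq(0)+\sum_{j=0}^{n-1}\bB(0)\cdots\bB(j-1)\,\be(j).
\end{equation}
The first term has norm at most $\gamma^n|\bq(0)|$, and the $j$-th summand has norm at most $\gamma^j|\be(0)|$. This expression therefore converges in mean square, so $D$ and $V$ exist. For non-cooperative LMS, $\br_0(n)=\cb{0}$ and thus $D=0$. Finally, $\bR_k^2\preceq\E\{\bH_k^2(n)\}$ shows that~\eqref{eq:step2} implies~\eqref{eq:step}, and so $D\ge\lim_n\|\bm(n)\|^2=\|\bb\|^2$.

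(b) For an $L\times L$ matrix $\bSig\succeq0$, and with $\bx$ a generic regressor, define
\[
  Q_n(\bSig)=\sum_k\E\{\|\bu_k(n)\|^2_{\bSig}\},\qquad
  \bSig'=\E\{(\bI_L-\mu\bx\bx^\top)\bSig(\bI_L-\mu\bx\bx^\top)\}\succeq0 .
\]
Let $\cb{\theta}=\cA_1^\top\bu(n)$. Since the columns of $\bC$ sum to one, \eqref{eq:u} reads $\bu(n+1)=\cA_2^\top\cb{\chi}$ with
\begin{equation}\label{eq:chi}
  \cb{\chi}_k=\sum_\ell c_{\ell k}\big[(\bI_L-\mu\,\bx_\ell(n)\bx_\ell^\top(n))\,\cb{\theta}_k+\mu\,\bs_\ell(n)\big].
\end{equation}
The vector $\cb{\theta}$ is independent of the data at time $n$, and $\bs_\ell(n)$ has zero mean given $\bx_\ell(n)$. The two terms in the bracket are thus orthogonal in mean square. Applying~\eqref{eq:jensen} to $\bA_2^\top$, convexity to~\eqref{eq:chi}, and~\eqref{eq:jensen} to $\bA_1^\top$, we obtain
\begin{equation}
\begin{split}
  Q_{n+1}(\bSig)\le\sum_k\E\{\|\cb{\chi}_k\|^2_{\bSig}\}
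  &\le\sum_{k,\ell}c_{\ell k}\Big(\E\{\|\cb{\theta}_k\|^2_{\bSig'}\}+\mu^2\,\E\{\|\bs_\ell(n)\|^2_{\bSig}\}\Big)\\
  &\le Q_n(\bSig')+\mu^2\sum_\ell\E\{\|\bs_\ell(n)\|^2_{\bSig}\}.
\end{split}
\end{equation}
For non-cooperative LMS, all three inequalities are equalities. Since $Q_0=0$, induction on $n$ gives $Q_n(\bSig)\le Q_{n,\lms}(\bSig)$ for all $\bSig\succeq0$. Take $\bSig=\bI_L$.
\end{IEEEproof}

When both strategies satisfy~\eqref{eq:step2}, we therefore have the exact identity
\begin{equation}
  \MSD_{\lms}-\MSD=\frac{V_{\lms}-V}{N}-\frac DN .
\end{equation}
The degradation $D/N$ is always nonnegative. The gain $(V_{\lms}-V)/N$ does not depend on the tasks, and it is nonnegative under the conditions of part (b). Those conditions cover Gaussian regressors with a common covariance.

Equal covariances alone do not suffice in part (b). Take $N=2$, $L=1$ and $\bA_1=\bC=\bI$, and let $\bA_2$ swap the two nodes. Let $\E\{x_k^2\}=1$, $\sigma_{z,1}=1$, $\sigma_{z,2}=0$ and $\sigma_{\epsilon,k}=0$. Choose $\mu$ small enough that $t_k=1-2\mu+\mu^2\E\{x_k^4\}<1$ for both nodes. The limiting variances of $u_1(n)$ and $u_2(n)$ satisfy $\nu_1=t_2\nu_2$ and $\nu_2=t_1\nu_1+\mu^2$, so
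\begin{equation}
  V=\frac{\mu^2(1+t_2)}{1-t_1t_2},\qquad V_{\lms}=\frac{\mu^2}{1-t_1}.
\end{equation}
Hence $V>V_{\lms}$ whenever $\E\{x_2^4\}>\E\{x_1^4\}$. The difference is of order $\mu^2$ and is invisible to model~\eqref{eq:model}.

\section{Conclusion and perspectives}

We gave a short proof of the stability and comparison theorems of~\cite{CRS}. Once the mean is subtracted, the multitask degradation is the squared bias, and the cooperation gain follows from the fact that doubly stochastic averaging does not increase energy. The same two ideas yield an exact comparison for the actual algorithm. They assume fixed combination weights, and it would be of interest to extend them to the data-dependent weights of the clustering strategy proposed in~\cite{CRS}.

\end{document}
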